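# SOCIAL POWER OF A SINGLE EXPERT OVER UNTESTABLE BELIEFS IN FIXED SYMMETRIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Wang showed that agents who combine Bayesian updating with doubly stochastic averaging reach a consensus even on states that no signal can tell apart. We ask how the shape of the network determines the weight $w$ of an informed agent's prior in that consensus. Pure averaging would give $w=1/n$. We consider one informed agent with an arbitrary finite signal structure, on any fixed connected network with symmetric weights and self-weights at least $1/2$. All priors give the same mass $c\in(0,1)$ to the states equivalent to the truth. We prove that $\log(nw)$ is at most $(1-c)J/c$ and, up to an error of uniformly bounded mean, at least $(1-c)J/2$, where $J$ is an explicit random walk statistic. On tori, $w$ is in probability $n^{-\alpha+o(1)}$ in dimension one, $(\log n)^{(1-c)/c+o(1)}/n$ in dimension two, and of order $1/n$ in higher dimensions. The exponent $\alpha<1$ solves a Gamma function equation and does not depend on the quality of the signals.

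**Key Words:** Social networks, social learning, consensus, social power, random walks.

## I. INTRODUCTION

Many opinions have a part that evidence can check and a part that it cannot. A specialist may be able to test whether a treatment works while having only a personal guess about why it works. When the test results spread through a community, the guess may travel with them. This paper measures that effect in a standard model of social learning.

Two kinds of non-Bayesian models are relevant. In the first, agents only average the opinions of their neighbors [1]. The consensus is a weighted mean of the initial opinions, and the weight, or social power, of an agent is her eigenvector centrality [2,3]. With doubly stochastic weights, each of the $n$ agents has power $1/n$ in every connected network. In the second kind, introduced by Jadbabaie *et al.* [4], agents also process a stream of private signals by Bayes' rule. They then discard every state that someone can distinguish from the truth.

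Liu and Wang [5] extended the second model to time-varying doubly stochastic networks. They proved that beliefs also reach a consensus on the states that nobody can distinguish from the truth, by treating the Bayesian term as a vanishing perturbation of average consensus. Their first simulation shows such beliefs settling at nonzero constants. Parasnis, Franceschetti and Touri [6, Theorem 2] later obtained consensus without double stochasticity. These theorems do not identify the limit. In particular, they leave open how far the accumulated perturbation moves the weights from $1/n$, and which feature of the network decides this. Golub and Morris [7] studied whose prior prevails in a different model, based on iterated expectations, where the least informed agent can dominate.

We answer the question for a single informed agent, called the expert. The network is fixed and symmetric, with self-weights at least $1/2$, and all priors give the same mass to the states equivalent to the truth. All centralities are then equal, yet the expert's power can exceed $1/n$ by a polynomial factor. We show that the logarithm of this factor is governed, uniformly over all such networks, by a statistic that counts long excursions of a random walk. We also find the exact exponents on rings and planar tori.

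Several tools are borrowed. Following one agent's prior through the dynamics resembles following a neutral gene in an expanding population [8]. Decomposition at visits to one site is standard for pinning models [9], and the summation in Section 4.3 is in the spirit of Khas'minskii's lemma [10]. Part of Lemma 2 is a quantitative form of the multi-step forecast argument of [4,11].

Section II sets up the model, and Section III states the assumptions and results. The proofs occupy Section IV. Examples follow in Section V and open questions in Section VI.

## II. MODEL DESCRIPTION

### 2.1 Network structure

There are $n\ge2$ agents. Agent $i$ gives weight $a_{ij}$ to agent $j$, and $A=(a_{ij})$ is a stochastic matrix. Let $X_t$ be the Markov chain with transition matrix $A$, let $P_i$ be its law when started at $i$, and let $T=\min\{t\ge1:X_t=1\}$. Put

$$p(t)=P_1(X_t=1),\qquad K(t)=P_1(T=t),\qquad r(t)=P_1(T>t).$$

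**Definition 1.** The *excursion index* of agent 1 is

$$J=\sum_{t\ge1}p(t)r(t).$$

Thus $J$ is the expected number of excursions from agent 1, other than the first, that last longer than all earlier excursions together.

### 2.2 States and signals

The state set $\Theta$ is finite, and $\theta^*$ is the true state. At time $t$, agent $i$ holds a probability distribution $\mu_{i,t}$ on $\Theta$. Her signals $s^i_t$ take finitely many values and have likelihoods $\ell_i(\cdot|\theta)$. They are drawn under $\theta^*$, independently over time. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over signals, and $\mathcal F_t$ for their history.

Let $\bar\Theta$ be the set of states $\theta$ with $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$ for all $i$. The division of belief within $\bar\Theta$ is untestable.

### 2.3 Belief updating rule

The rule of [4] is

$$\mu_{i,t+1}(\theta)=a_{ii}\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta),\tag{1}$$

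where $m_{i,t}(s)=\sum_\theta\ell_i(s|\theta)\mu_{i,t}(\theta)$. The following result motivates our question, although our proofs do not use it.

**Theorem 1 [5].** Replace $A$ in (1) by doubly stochastic matrices $A(t)$ whose diagonal entries and nonzero entries have a common positive lower bound. Suppose that the edges recurring at bounded intervals form a strongly connected graph, and that some prior is positive at $\theta^*$. Then all beliefs converge almost surely to a common limit supported on $\bar\Theta$.

### 2.4 Definition of social power

The likelihood ratio in (1) is the same for all $\theta\in\bar\Theta$. Hence, given the signals, the vectors $(\mu_{i,t}(\theta))_i$ with $\theta\in\bar\Theta$ obey one linear recursion. Its coefficients do not depend on how the priors are divided within $\bar\Theta$. Let $z^{(j)}(t)$ be the solution that starts from $\mu_{j,0}(\bar\Theta)e_j$, where $e_j$ is the $j$th unit vector.

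**Definition 2.** If all coordinates of $z^{(j)}(t)$ converge to a common limit $w_j$, we call $w_j$ the *social power* of agent $j$.

When these limits exist, linearity gives

$$\lim_{t\to\infty}\mu_{i,t}(\theta)=\sum_{j=1}^n w_j\,\mu_{j,0}(\theta\mid\bar\Theta),\qquad\theta\in\bar\Theta.\tag{2}$$

## III. MAIN RESULTS

### 3.1 Assumptions

**Assumption 1 (Network):** The matrix $A$ is fixed, symmetric and irreducible, and $a_{ii}\ge1/2$ for all $i$.

**Assumption 2 (Single Expert):** The likelihoods of agents $2,\dots,n$ do not depend on the state, and $\bar\Theta\ne\Theta$.

**Assumption 3 (Common Prior Mass):** There is $c\in(0,1)$ such that $\mu_{i,0}(\bar\Theta)=c$ for all $i$.

The number of states is arbitrary. The expert's signals may be weak, and a single signal may favor a false state. We call the signals *never misleading* if $\ell_1(s|\theta)\le\ell_1(s|\theta^*)$ for all $\theta$ whenever $\ell_1(s|\theta^*)>0$. An example is a test that either reveals whether the state lies in $\bar\Theta$ or, with a fixed probability, returns nothing.

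### 3.2 Main results

Write $w=w_1$ for the power of the expert.

**Theorem 2.** Under Assumptions 1–3, the following hold almost surely.

1. The powers $w_1,\dots,w_n$ exist and sum to one.
2. The expert's power satisfies
$$\log(nw)\le\frac{1-c}{c}\,J.$$
3. It also satisfies
$$\log(nw)\ge\frac{1-c}{2}\,J-Z,$$
where $Z\ge0$ and $\mathbb EZ$ is bounded by a constant depending only on $c$ and $\ell_1$. If the signals are never misleading, $(1-c)/2$ can be replaced by $1-c$.

Fix $c$ and $\ell_1$, and consider any sequence of networks satisfying the assumptions. By Theorem 2, $nw$ is bounded in probability if and only if $J$ is bounded. Likewise, $nw\to\infty$ in probability if and only if $J\to\infty$.

**Theorem 3.** Let the network be the torus $(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$, self-weights $1/2$, and weight $1/(4d)$ on each nearest neighbor. Let Assumptions 2 and 3 hold, with $c$, $\ell_1$ and $d$ fixed as $N\to\infty$.

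1. If $d=1$, then $\log w/\log n\to-\alpha$ in probability, where $\alpha$ is the unique solution in $(0,1)$ of
$$\frac{\sqrt\pi\,\Gamma(1-\alpha/2)}{\Gamma((1-\alpha)/2)}=1-c.\tag{3}$$
2. If $d=2$, then $\log(nw)/\log\log n\to(1-c)/c$ in probability.
3. If $d\ge3$, then $nw$ is almost surely bounded by a constant independent of $N$, and $\mathbb E[1/(nw)]\le1/c$.

We will see that $J\le\log\log n+O(1)$ when $d=2$. Therefore the coefficient $(1-c)/c$ in Theorem 2 cannot be lowered, for any $c$ and any $\ell_1$.

## IV. THEORETICAL ANALYSIS

Put $\bar c=1-c$ and $a=a_{11}$. In Sections 4.1–4.4, $C$ denotes constants depending only on $c$ and $\ell_1$.

### 4.1 Random walk estimates

Define

$$U(t)=\sum_{u=0}^tp(u),\qquad V(t)=\sum_{u=0}^tr(u),\qquad J(t)=\sum_{u=1}^tp(u)r(u).$$

Reversing paths, and decomposing at the last visit to agent 1, give respectively

$$\sum_{i\ne1}P_i(T=u)=r(u)\quad(u\ge1),\qquad\sum_{u=0}^tp(u)r(t-u)=1.\tag{4}$$

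In particular, $V(\infty)=n$.

**Lemma 1.**

(a) The sequence $p$ is nonincreasing with limit $1/n$, and $K(u)$ is nonincreasing for $u\ge2$. The sequence $r$ is positive, and $r(t+1)/r(t)$ is nondecreasing for $t\ge0$.

(b) For $0\le s\le t$,

$$p(t)V(t)\le1,\qquad r(t)\le e^{-J(t)},\qquad J(t)-J(s)\le\log\frac{V(t)}{V(s)}.\tag{5}$$

Moreover,

$$J\le1+\log\Big(1+\sum_{t\ge1}\big(p(t)-1/n\big)\Big).\tag{6}$$

*Proof.* (a) The matrix $A$ is positive semidefinite with simple eigenvalue 1, which gives the claim about $p$. Delete its first row and column to obtain $A_0$, whose eigenvalues lie in $[0,1)$. With $h=(a_{i1})_{i\ne1}$, we have $K(u)=h^{\mathsf T}A_0^{u-2}h$ for $u\ge2$.

Thus $(K(u))_{u\ge2}$ and $(r(u))_{u\ge1}$ are nonnegative combinations of geometric sequences with ratios in $[0,1)$. This proves the claim about $K$. By the Cauchy–Schwarz inequality, it also gives $r(u)^2\le r(u-1)r(u+1)$ for $u\ge2$.

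Since self-weights are at least $1/2$, we have $0<r(1)\le1/2$ and $r(u+1)\ge r(u)/2$ for $u\ge1$. So $r$ is positive and $r(1)^2\le r(0)r(2)$.

(b) Monotonicity and (4) give $r(t)U(t)\le1$ and $p(t)V(t)\le1$. Hence, for $t\ge1$,

$$p(t)r(t)\le\frac{p(t)}{U(t)}\le\log\frac{U(t)}{U(t-1)},\qquad p(t)r(t)\le\frac{r(t)}{V(t)}\le\log\frac{V(t)}{V(t-1)}.$$

Summation proves (5). For (6), repeat the first estimate with $p(t)-1/n$ in place of $p(t)$, and with $1+\sum_{u=1}^t(p(u)-1/n)\le U(t)$ in place of $U(t)$. The remaining part of $J$ is $\sum_{t\ge1}r(t)/n\le1$. ∎

### 4.2 Proof of the existence of social power

Let $\ell^*=\ell_1(\cdot|\theta^*)$, with smallest positive value $\ell_{\min}$. Write

$$x_i(t)=\mu_{i,t}(\bar\Theta),\quad q(t)=1-x_1(t),\quad z=z^{(1)},\quad R_t=\frac{\ell^*(s^1_{t+1})}{m_{1,t}(s^1_{t+1})}.$$

At step $t$, the vectors $x$ and $z^{(j)}$ are multiplied by the matrix obtained from $A$ by replacing $a$ with $aR_t$. Also $x=\sum_jz^{(j)}$. The definition of $R_t$ gives

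$$\ell_{\min}\le R_t\le\frac1{x_1(t)},\qquad|1-R_t^{-1}|\le\frac{q(t)}{\ell_{\min}},\qquad\mathbb E[R_t^{-1}|\mathcal F_t]\le1.\tag{7}$$

Agents $i\ne1$ only average, so

$$x_i(t)=\sum_{s<t}P_i(T=t-s)x_1(s)+cP_i(T>t),\qquad z_i(t)=\sum_{s<t}P_i(T=t-s)z_1(s).\tag{8}$$

Set $M(t)=\sum_iz_i(t)$ and $Q(t)=\sum_{s\le t}r(t-s)q(s)$. Summing (8) and using (4), we obtain

$$M(t)=\sum_{s\le t}r(t-s)z_1(s),\qquad\sum_i(x_i(t)-c)=\bar cV(t)-Q(t).\tag{9}$$

**Lemma 2.** For every $t$, $\ \sum_{s\le t}\mathbb E\,q(s)^2\le CV(t)$.

*Proof.* Concavity and double stochasticity give

$$\sum_i\log x_i(t+1)\ge\sum_i\log x_i(t)+a\log R_t.$$

By (9), $\sum_i\log(x_i(t)/c)\le V(t)/c$. Let $d_t=\sum_s|m_{1,t}(s)-\ell^*(s)|$. Pinsker's inequality gives $\mathbb E[\log R_t|\mathcal F_t]\ge d_t^2/2$, and therefore

$$\sum_{s<t}\mathbb E\,d_s^2\le4V(t)/c.\tag{10}$$

It remains to bound $q$ by forecast errors. Fix a signal value $s$, and put

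$$G_s(\theta)=\ell_1(s|\theta)-\ell^*(s),\qquad b=\sum_{j\ne1}a_{1j}\sum_\theta\mu_{j,t}(\theta)G_s(\theta).$$

For each signal value $s'$, let

$$\psi(s')=\sum_\theta\mu_{1,t}(\theta)\ell_1(s'|\theta)\big(aG_s(\theta)+b\big).$$

If $s'$ is observed at time $t+1$, then $m_{1,t+1}(s)-\ell^*(s)=\psi(s')/m_{1,t}(s')$. Hence $|\psi(s')|\le\mathbb E[d_{t+1}|\mathcal F_t]/\ell_{\min}$ when $\ell^*(s')>0$. Otherwise $|\psi(s')|\le m_{1,t}(s')\le d_t$. Furthermore,

$$\psi(s)-\ell^*(s)\sum_{s'}\psi(s')=a\sum_\theta\mu_{1,t}(\theta)G_s(\theta)^2+b\big(m_{1,t}(s)-\ell^*(s)\big).$$

Sum this over $s$. Since $|b|\le1$, and $\sum_sG_s(\theta)^2>0$ for every $\theta\notin\bar\Theta$, we get

$$q(t)\le C\big(d_t+\mathbb E[d_{t+1}|\mathcal F_t]\big).$$

The lemma follows from (10) and $V(t+2)\le3V(t)$. ∎

Since $V\le n$, Lemma 2 shows that $q(t)\to0$ almost surely, so $R_t\to1$. Thus $z^{(j)}(t+1)-Az^{(j)}(t)\to0$. The matrix $A$ is a strict contraction on vectors with zero sum, so the differences between coordinates of $z^{(j)}(t)$ vanish.

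By (7) and Jensen's inequality, $\mathbb E[R_t|\mathcal F_t]\ge1$. The sum of the coordinates of $z^{(j)}(t)$ is therefore a bounded submartingale and converges. Hence $w_j$ exists, and $\sum_jw_j=\lim x_1(t)=1$. This proves part 1 of Theorem 2.

We record one more fact. With $\beta=az_1(t)/M(t)\in[0,1]$, convexity gives

$$\frac{M(t)}{M(t+1)}=\frac1{1-\beta+\beta R_t}\le1-\beta+\frac\beta{R_t}.$$

So $1/M$ is a supermartingale. Since $M(t)\to nw$, Fatou's lemma yields

$$\mathbb E\big[M(t)/(nw)\big]\le1\quad\text{for every }t.\tag{11}$$

### 4.3 Proof of the upper bound

Let $y(t)=z_1(t)/x_1(t)$, so that $y(0)=1$ and $y(t)\to w$. Define

$$\xi(t,1)=R_{t-1}x_1(t-1),\qquad\xi(t,u)=x_1(t-u)\quad(2\le u\le t).$$

These numbers lie in $(0,1]$. Substituting (8) into the expert's update gives, for $t\ge1$,

$$x_1(t)=\sum_{u=1}^tK(u)\xi(t,u)+cr(t),\qquad z_1(t)=\sum_{u=1}^tK(u)\xi(t,u)y(t-u).$$

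Thus $L_ty=0$, where

$$L_t\varphi=\sum_{u=1}^tK(u)\xi(t,u)\big(\varphi(t-u)-\varphi(t)\big)-cr(t)\varphi(t).\tag{12}$$

The coefficient of $\varphi(t)$ is negative, and all other coefficients are nonnegative. Induction gives a *comparison principle*: if $y\le\varphi$ before time $t_0\ge1$ and $L_t\varphi\le0$ for $t_0\le t\le\tau$, then $y\le\varphi$ up to time $\tau$. The same holds with the inequalities reversed.

Let $L^0_t$ be the operator (12) with $\xi\equiv1$. It obeys the same principle. Let $Y$ be the positive deterministic sequence with $Y(0)=1$ and $L^0_tY=0$ for $t\ge1$.

**Part 1 (Removing the signals).** We claim that $Y$ is nonincreasing. With $D(s)=Y(s-1)-Y(s)$, the equation $L^0_tY=0$ reads

$$\sum_{s=1}^tD(s)\Big(\frac{r(t-s)}{r(t)}-1\Big)=cY(t).$$

This gives $D(1)>0$. For $t\ge2$, subtracting consecutive equations gives

$$D(t)\Big(\frac1{r(t)}-1+c\Big)=\sum_{s=1}^{t-1}D(s)\Big(\frac{r(t-1-s)}{r(t-1)}-\frac{r(t-s)}{r(t)}\Big).$$

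The brackets on the right are nonnegative by Lemma 1(a), so the claim follows by induction.

Since $\xi\le1$, we now have $L_tY\le L^0_tY=0$. Therefore $y\le Y$ along every signal sequence, and

$$w\le Y(\infty)\le Y(t)\quad\text{for all }t.\tag{13}$$

**Part 2 (Bounding $Y(\infty)$).** Put $\sigma(t)=c\mathbf 1_{\{t=0\}}+\bar c\,r(t)Y(t)$, a summable sequence. The definition of $Y$ says that

$$Y(t)=\sigma(t)+\sum_{u=1}^tK(u)Y(t-u),\qquad t\ge0.$$

This renewal equation has the solution $Y(t)=\sum_{s\le t}p(t-s)\sigma(s)$. By dominated convergence, $nY(\infty)=\sum_s\sigma(s)$.

Introduce the bounded nonincreasing sequence

$$v(s)=\frac1c\prod_{u>s}\Big(1+\frac{\bar c}{c}\,p(u)r(u)\Big).$$

Telescoping gives $\bar c\sum_{u>s}p(u)r(u)v(u)=cv(s)-1$. For $u\le s$, bound $r(s+u)v(s+u)$ by $r(s-u)v(s)$. For $u>s$, bound it by $r(u)v(u)$. Then (4) yields

$$\bar c\sum_{u\ge0}p(u)r(s+u)v(s+u)\le\bar c\,v(s)+cv(s)-1=v(s)-1.$$

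Multiply by $\sigma(s)$ and sum over $s$. The left side becomes

$$\bar c\sum_tr(t)v(t)Y(t)=\sum_t\sigma(t)v(t)-cv(0).$$

Hence $\sum_s\sigma(s)\le cv(0)\le e^{\bar cJ/c}$. Together with (13), this proves part 2 of Theorem 2. ∎

### 4.4 Proof of the lower bound

Expand the matrix product defining $z(t)$. By symmetry of $A$, $M(t)/c$ is the $P_1$-expectation of the product of $R_s$ over those $s<t$ with $X_s=X_{s+1}=1$. Jensen's inequality gives

$$\log M(t)\ge\log c+\sum_{s<t}p(s)\,a\log R_s.\tag{14}$$

Let

$$f_s=ax_1(s)(R_s-1),\qquad g_s=a\big(1-x_1(s)/2\big)(1-R_s^{-1}).$$

For $\rho=1/R_s$, we have $x_1(s)\le\min(1,\rho)$, and so

$$\rho-1-\log\rho\ge\frac{(1-\rho)^2}{2\max(1,\rho)}\ge\frac{x_1(s)(1-\rho)^2}{2\rho}.$$

Rearranging gives

$$a\log R_s\ge f_s/2+g_s.\tag{15}$$

If the signals are never misleading, then $R_s\ge1$, and we use instead $a\log R_s\ge a(1-R_s^{-1})\ge f_s$.

**Part 1 (The terms $g_s$).** By (7), $\mathbb E[g_s|\mathcal F_s]\ge0$ and $|g_s|\le Cq(s)$. Thus $\sum_{s<t}p(s)g_s$ is bounded below by the martingale

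$$S_t=\sum_{s<t}p(s)\big(g_s-\mathbb E[g_s|\mathcal F_s]\big).$$

Since $p^2$ is nonincreasing, summation by parts, Lemma 2 and (5) give

$$\mathbb ES_t^2\le C\sum_sp(s)^2\,\mathbb Eq(s)^2\le C\sum_sp(s)^2r(s)\le C\sum_s\frac{r(s)}{V(s)^2}.$$

The last sum is at most 2. So $S_t$ converges almost surely, and $\mathbb E|S_\infty|\le C$.

**Part 2 (The terms $f_s$).** The number $f_s$ is the increment of $\sum_ix_i$ at step $s$. By (9),

$$f_s=\bar c\,r(s+1)+Q(s)-Q(s+1).$$

Also $Q(t)\to0$, because $q(t)\to0$ and $r$ is summable. Summing by parts and using $p(s)\ge p(s+1)$, we get

$$\liminf_{t\to\infty}\sum_{s<t}p(s)f_s\ge\bar cJ-H,\qquad H=\sum_{s\ge1}\big(p(s-1)-p(s)\big)Q(s).\tag{16}$$

We show that $\mathbb EH\le C$. Put

$$V_2(s)=\sum_{u\le s}r(u)^2,\qquad B(s)=\sqrt{V(s)V_2(s)},\qquad\kappa(s)=V_2(s)/V(s).$$

The Cauchy–Schwarz inequality and Lemma 2 give $\mathbb EQ(s)\le CB(s)$. Since $\kappa(s)\ge r(s+1)$, concavity of the geometric mean gives

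$$B(s+1)-B(s)\le\frac12\Big(r(s+1)\sqrt{\kappa(s)}+\frac{r(s+1)^2}{\sqrt{\kappa(s)}}\Big)\le r(s)\sqrt{\kappa(s)}.$$

For $u\le s$, (5) implies

$$r(u)\le\sqrt{r(u)}\le e^{-J(s)/2}\sqrt{V(s)/V(u)}.$$

Since $\sum_{u\le s}r(u)/\sqrt{V(u)}\le2\sqrt{V(s)}$, it follows that $\kappa(s)\le2e^{-J(s)/2}$. Another summation by parts now gives

$$\begin{aligned}\sum_{s\ge1}\big(p(s-1)-p(s)\big)B(s)&\le B(1)+\sqrt2\sum_{s\ge1}p(s)r(s)e^{-J(s)/4}\\&\le2+\sqrt2\int_0^\infty e^{-u/4}\,du.\end{aligned}$$

Hence $\mathbb EH\le C$.

Letting $t\to\infty$ in (14), and using (15) and (16), proves part 3 of Theorem 2 with $Z=\log(1/c)+H+|S_\infty|$. The same $Z$ works for never misleading signals. ∎

### 4.5 Proof of the asymptotics on tori

Constants in this section may also depend on $d$ and on the auxiliary parameters, but never on $N$.

**Part 1 (Upper bounds for $d\ge2$).** Index the eigenvalues $\lambda_k$ of $A$ by the integer points $k\in(-N/2,N/2]^d$. Then

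$$1-\lambda_k=\frac1d\sum_{l=1}^d\sin^2(\pi k_l/N)\ge\frac{4|k|^2}{dN^2}.$$

Therefore

$$\sum_{t\ge1}\big(p(t)-1/n\big)\le CN^{2-d}\sum_{k\ne0}|k|^{-2}.$$

This is $O(\log n)$ for $d=2$ and $O(1)$ for $d\ge3$. By (6), $J\le\log\log n+O(1)$ and $J=O(1)$, respectively. Theorem 2 gives the required upper bounds. Taking $t=0$ in (11) completes part 3 of Theorem 3.

**Part 2 (A method for lower bounds).** Suppose that $\varphi$ is a fixed positive sequence and that, on some event, $L_t\varphi\ge0$ for $t_0\le t\le\tau$, where $t_0$ is deterministic and independent of $N$. By (7),

$$y(t)\ge z_1(t)\ge c(\ell_{\min}/2)^t.$$

On that event, the comparison principle gives $y\ge\varphi/C$ on $[0,\tau]$, and (9) gives

$$M(\tau)\ge\frac{r(\tau)}C\sum_{s\le\tau}x_1(s)\varphi(s).\tag{17}$$

This transfers to $w$, because (11) and Markov's inequality give

$$\mathbb P\big(nw\le\varepsilon M(\tau)\big)\le\varepsilon.\tag{18}$$

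To verify $L_t\varphi\ge0$, we will use the following consequence of Lemma 2:

$$\sum_{s\le t}\mathbb Eq(s)\le C\sqrt{(t+1)V(t)}.\tag{19}$$

**Part 3 ($d=1$).** For the corresponding walk on $\mathbb Z$, the return probabilities are $\binom{2t}{t}4^{-t}$, with generating function $(1-\zeta)^{-1/2}$. The second identity in (4) then gives

$$r_{\mathbb Z}(t)=\binom{2t}{t}4^{-t}\sim\frac1{\sqrt{\pi t}},\qquad K_{\mathbb Z}(t)=\frac{r_{\mathbb Z}(t)}{2t-1}.$$

Fix $\delta\in(0,1)$ and let $\tau=\lfloor n^{2-\delta}\rfloor$. This walk reaches $\pm n$ by time $\tau$ with probability at most $2e^{-n^\delta/2}$. Hence $K/K_{\mathbb Z}$ and $r/r_{\mathbb Z}$ tend to one uniformly on $[1,\tau]$.

Take $\varphi(t)=(t+1)^{-\gamma}$ with $0<\gamma<1/2$, and put

$$\omega(t,u)=\frac{K(u)\big(\varphi(t-u)-\varphi(t)\big)}{r(t)\varphi(t)},\qquad\nu=\frac u{t+1}.$$

For $1\le u\le t\le\tau$,

$$0\le\omega(t,u)\le Ct^{-1}\nu^{-1/2}(1-\nu)^{-\gamma}.\tag{20}$$

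By convergence of Riemann sums, as $t,n\to\infty$ with $t\le\tau$,

$$\sum_{u=1}^t\omega(t,u)\to I(\gamma):=\frac12\int_0^1\frac{(1-\nu)^{-\gamma}-1}{\nu^{3/2}}\,d\nu=1-\frac{\sqrt\pi\,\Gamma(1-\gamma)}{\Gamma(1/2-\gamma)}.$$

The last equality is the beta integral, continued analytically to first parameter $-1/2$. The function $I$ increases strictly from 0 to 1 on $(0,1/2)$. Thus (3) has a unique solution, and $I(\alpha/2)=c$.

If $\gamma<\alpha/2$, then $L^0_t\varphi\le0$ for $t_0\le t\le\tau$, for some fixed $t_0$ and all large $n$. Since $Y\le1$, comparison and (13) give $w\le Y(\tau)\le C\tau^{-\gamma}$.

Now let $\gamma>\alpha/2$. Since $V(t)\le C\sqrt{t+1}$ for $t\le\tau$, applying (19) to dyadic blocks shows that

$$Z_1=\sum_{s\le\tau}q(s)(s+1)^{-7/8}$$

has bounded mean. Choose $\Lambda$, independent of $n$, with $\mathbb P(Z_1>\Lambda)\le\varepsilon$. On $\{Z_1\le\Lambda\}$, for $t\le\tau$,

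$$\sum_{u=1}^t(1-\xi(t,u))\le1+\sum_{s\le t}q(s)\le1+\Lambda(t+1)^{7/8}.$$

By (20), the terms $\omega(t,u)$ with $\nu$ near 0 or 1 have uniformly small sum, and each remaining term is $O(1/t)$. Thus $\sum_u\omega(t,u)\xi(t,u)\to I(\gamma)>c$ uniformly on this event.

Part 2 now applies, and (17) gives $M(\tau)\ge\tau^{1/2-\gamma}/C$ for large $n$. By (18),

$$w\ge\frac{\varepsilon\,\tau^{1/2-\gamma}}{Cn}$$

with probability at least $1-2\varepsilon$. Letting $\gamma\to\alpha/2$ and $\delta\to0$ in the two bounds proves part 1 of Theorem 3.

**Part 4 (Lower bound for $d=2$).** We use a theorem of Jain and Pruitt [12]. For a strongly aperiodic random walk on $\mathbb Z^2$ with mean zero and finite variance, the probability of first return at time $t$ is asymptotic to $\chi/(t\log^2t)$, for a constant $\chi>0$. Since such a walk is recurrent, the tail of its return time is asymptotic to $\chi/\log t$. The theorem applies to our walk, and the first-return probabilities on the torus equal those on $\mathbb Z^2$ up to time $\tau=N-1$.

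Fix $0<b<\bar c/c$, and put

$$t_1=e^{b+1},\qquad\lambda(t)=\log(t+t_1),\qquad\varphi(t)=\frac{\lambda(t)^b}{t+t_1}.$$

This $\varphi$ is decreasing. For $t\le\tau$, we have $V(t)\le C(t+1)/\lambda(t)$. By (19), the $j$th dyadic block contributes $O(j^{-5/4})$ to the mean of

$$Z_2=\sum_{s\le\tau}\frac{q(s)}{(s+t_1)\lambda(s)^{3/4}}.$$

We can therefore choose $\Lambda$, independent of $N$, with $\mathbb P(Z_2>\Lambda)\le\varepsilon$. On $\{Z_2\le\Lambda\}$, we have $\sum_{s\le t}q(s)\varphi(s)\le\Lambda\lambda(t)^{b+3/4}$. Uniformly on this event, as $t\to\infty$ with $t\le\tau$,

$$\sum_{s\le t}x_1(s)\varphi(s)=(1+o(1))\frac{\lambda(t)^{b+1}}{b+1}.\tag{21}$$

In (12), drop the nonnegative term $u=1$ and use $K(u)\ge K(t)$ for the others. This gives

$$\begin{aligned}L_t\varphi&\ge K(t)\Big(\sum_{s\le t-2}x_1(s)\varphi(s)-t\varphi(t)\Big)-cr(t)\varphi(t)\\&=\frac{\chi\,\lambda(t)^{b-1}}t\Big(\frac1{b+1}-c+o(1)\Big).\end{aligned}$$

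The last expression is positive for large $t$. By (17), (18) and (21), for large $N$ we have $nw\ge\varepsilon(\log n)^b/C$ with probability at least $1-2\varepsilon$. Letting $b\uparrow\bar c/c$ and recalling Part 1 completes the proof. ∎

## V. EXAMPLES

### 5.1 One expert observing a coin

Take the three states and the coin from the first simulation of [5], and let only agent 1 observe the coin. Heads has probability $0.2$ under $\theta_1$ and under the true state $\theta_3$. It has probability $0.5$ under $\theta_2$. Every prior gives mass $1-c$ to $\theta_2$. The expert places her remaining mass on $\theta_1$, while everyone else places it on $\theta_3$.

By (2), the final common belief in the false state $\theta_1$ is exactly $w$. Evaluating (3) gives the following exponents on the ring.

| $c$ (rounded) | 0.146 | 0.310 | 0.499 | 0.723 |
|---|---|---|---|---|
| $\alpha$ | 0.2 | 0.4 | 0.6 | 0.8 |

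For $c=1/2$, the expert's mistaken guess keeps weight $n^{-\alpha+o(1)}$ on a ring, with $\alpha\approx0.60$. It keeps weight $(\log n)^{1+o(1)}/n$ on a planar torus and weight of order $1/n$ in three dimensions. The exponents are unchanged if the probability $0.5$ is replaced by any fixed value other than $0.2$.

### 5.2 Networks in which expertise gives a bounded advantage

If $A$ has spectral gap $g$, then $p(t)-1/n\le(1-g)^t$, and (6) gives $J\le\log(e/g)$. On expanders, the expert's power is therefore $O(1/n)$.

Slow communication alone does not increase this order. Let $A=(1-g)I+(g/n)\mathbf 1\mathbf 1^{\mathsf T}$ with $0<g\le1/2$. Then $r(t)\le g$ for $t\ge1$, so

$$J\le1+g\sum_{t\ge1}(1-g)^t\le2.$$

Thus $w\le e^{2(1-c)/c}/n$, however small $g$ is.

## VI. CONCLUSIONS

For one expert on a fixed symmetric network, with self-weights at least $1/2$ and a common prior mass on $\bar\Theta$, the excursion index decides whether expertise gives an unbounded advantage over untestable beliefs. The advantage is polynomial on rings, polylogarithmic on planar tori, and bounded in higher dimensions. Its exponents depend on the initial plausibility of the testable truth and not on the quality of the evidence.

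We have not determined whether the factor $1/2$ in the general lower bound can be removed for all signals. The proofs also rely on a single source of information and on fixed symmetric weights. Finding the counterpart of $J$ for several experts, or for the time-varying networks of [5], remains open.
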